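# Differentially Private Discernibility: A Proof by Counting Runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature selection computed from personal data can disclose information about the people in the data. Vinterbo's algorithm PrivateKD limits this disclosure by randomizing each of its $k$ greedy choices among $m$ attributes. His main theorem states that the algorithm is $4k\epsilon'$-differentially private, and that with high probability it attains $(1-1/e)\mathrm{OPT}-O(k\log m/\epsilon')$. The established proof bounds the error of each random choice, shows that all choices are likely to be good at once, and carries the errors through the greedy recurrence.

We give a self-contained proof that needs no error bound for the individual choices. One telescoping product shows that any fixed run with a poor outcome is improbable, and there are at most $m^k$ runs. The same inequality gives the expected quality. Working with whole runs also sharpens the failure probability and lowers the privacy parameter to $2(k+1)\epsilon'$.

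## 1 Introduction

Sharing data about people requires control over what is revealed about each of them. Differential privacy [1] provides such control, and a histogram with noisy counts is a simple way to obtain it. Since the number of histogram cells is exponential in the number of attributes, Vinterbo [10] first projects the data onto $k$ attributes that tell many differently labelled records apart. His algorithm PrivateKD selects these attributes, and Theorem 1 of [10] bounds both its privacy risk and its loss in quality.

The proof in [10] adapts an analysis by Gupta et al. [3]. Its quality part has three stages: *i.* a tail bound for one draw of the exponential mechanism [5], *ii.* an application of this bound in each round, conditional on the earlier rounds, followed by a union bound over the rounds, and *iii.* the greedy recurrence with an added error term. This is the simplest earlier proof that we know of. A recent detailed version is Lemma 1 of Hou et al. [4].

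Here we instead fix one possible run of the algorithm and estimate its probability. We *a.* show that this probability is at most $e^{-\epsilon'\delta}$ when the run falls short of $(1-1/e)\mathrm{OPT}$ by $\delta$, *b.* obtain the high probability and expected quality guarantees from the number of runs, and *c.* read the privacy guarantee off the formula for the probability of a run. No result on the exponential mechanism, on composition of privacy, or on submodular functions is assumed.

**Other Related Work.** The averaging inequality (4) and the geometric weights in (6) below come from the analysis of the non-private greedy algorithm by Nemhauser et al. [7]. Bounding the probability of each poor outcome and multiplying by the number of outcomes is the usual argument for a single draw of the exponential mechanism; see [5] and [3, Theorem 2.1]. Tschiatschek et al. [9] use the probability of a run as a likelihood for learning. Collecting the numerators of all rounds in a privacy proof is due to Gupta et al. [3], and Ghazi et al. [2, Theorem 4.3] give a general form of it. Mitrovic et al. [6] and Sakaue [8] prove guarantees in expectation by bounding the expected error of each round, the latter by viewing the random choice as entropy regularization. Our contribution is Proposition 1, which we have not found in this literature. It lets the counting argument for a single draw apply directly to the entire algorithm.

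## 2 Methods

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. A *data set* $X$ consists of $n\ge1$ records $x_1,\dots,x_n$, with repetitions allowed. Two data sets of size $n$ are *neighbors* if, after reordering, they differ in at most one position.

**Definition 1.** *A randomized algorithm $M$ with finitely many possible outputs is $\epsilon$-differentially private if*
$$P(M(X)\in\mathbf S)\le e^{\epsilon}P(M(X')\in\mathbf S)$$
*for all neighbors $X,X'$ and all sets $\mathbf S$ of outputs.*

The proofs are collected in Appendix A.

### 2.1 Differentially Private Discernibility

We recall the problem and the algorithm from [10]. Let $A$ be a set of $m$ attributes and let $f$ be a label, each of them a function of a single record. The number $m$ is $d-1$ in [10]. For $S\subseteq A$ define
$$C(S)=\{(j,l)\in[n]^2 \mid f(x_j)\ne f(x_l)\text{ and }a(x_j)\ne a(x_l)\text{ for some }a\in S\}.$$
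In the notation of [10], this is the set of discerned pairs $\pi_X(S)\cap\pi_X(f)$. The *quality* of $S$ and the *gain* from adding an attribute $a$ to it are
$$F(S)=\frac{|C(S)|}{n},\qquad g(a\mid S)=F(S\cup\{a\})-F(S)=\frac{|C(\{a\})-C(S)|}{n}.\tag{1}$$
Given $k\in[m]$, the *$k$-discernibility* problem asks for a set of $k$ attributes of largest quality. Let $S^*$ be such a set and let $\mathrm{OPT}=F(S^*)$. Algorithm 1 has a further parameter $\epsilon'>0$.

**Algorithm 1.** Vinterbo's algorithm for $k$-discernibility.

```
PrivateKD(A, F, k, ε')
S_0 ← ∅
for i = 1 to k do
   Draw b_i from A − S_{i−1}, giving a the weight exp(ε' g(a | S_{i−1}))
   S_i ← S_{i−1} ∪ {b_i}
end for
return S_k
```

### 2.2 Counting Runs

A *run* is a sequence $s=(b_1,\dots,b_k)$ of distinct attributes. There are at most $m^k$ runs, and they are the same for all data sets. A run determines the sets $S_i=\{b_1,\dots,b_i\}$ and the numbers
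$$Z_i=\sum_{a\in A-S_{i-1}}e^{\epsilon' g(a\mid S_{i-1})},\qquad p_i=\frac{e^{\epsilon'(F(S_i)-F(S_{i-1}))}}{Z_i}.$$
Here $p_i$ is the probability of drawing $b_i$ after $b_1,\dots,b_{i-1}$. Since $F(\emptyset)=0$, PrivateKD follows the run $s$ with probability
$$P(s)=p_1\cdots p_k=\frac{e^{\epsilon'F(S_k)}}{Z_1\cdots Z_k}.\tag{2}$$

**Proposition 1.** *Every run $s$ satisfies*
$$P(s)\le\exp\Big(\epsilon'\big(F(S_k)-(1-1/e)\mathrm{OPT}\big)\Big).$$

Proposition 1 yields the quality part of the theorem, and (2) yields the privacy part.

**Theorem 1.** PrivateKD *is $2(k+1)\epsilon'$-differentially private. For every $t\ge0$, with probability at least $1-e^{-t}$ its output $S$ satisfies*
$$F(S)\ge(1-1/e)\mathrm{OPT}-\frac{k\log m+t}{\epsilon'}.\tag{3}$$

This contains Theorem 1 of [10]. First, $2(k+1)\le4k$. Second, for any constant $c>0$, the choice $t=ck\log m$ gives an additive loss of $(c+1)k\log m/\epsilon'$ with failure probability at most $m^{-ck}$. For the same loss, the proof in [10] bounds the failure probability by $km^{-c}$.

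Corollary 1 of [10] follows as well, with explicit constants.

**Corollary 1.** *The output $S$ of* PrivateKD *satisfies*
$$E[F(S)]\ge(1-1/e)\mathrm{OPT}-\frac{k\log m}{\epsilon'}.$$
*In particular, $\epsilon'=\epsilon/(4k)$ gives $\epsilon$-differential privacy with an additive term of $4k^2\log m/\epsilon$, and $\epsilon'=\epsilon/(2k+2)$ gives it with an additive term of $2k(k+1)\log m/\epsilon$.*

## 3 Discussion

The earlier proof is not long, and what we save is its round-by-round probabilistic analysis. There, one picks an error tolerance and a failure probability for each round, sums over the poor choices within a round, sums again over the rounds, and accumulates the tolerated errors. Here no choice is classified as good or poor. Proposition 1 is a deterministic inequality about a fixed sequence, and a single count turns it into the theorem. The step that makes this possible is $p\le p^w$ for $0<p\le 1$ and $0\le w\le1$, which lets us place the weights of the classical greedy analysis on the probabilities themselves.

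The quality proof uses the pair structure of $F$ only for (4). That inequality holds for every non-decreasing submodular function. Hence Proposition 1, the bound (3), and the expectation bound hold for all such functions with $F(\emptyset)=0$. For failure probability $\beta$ the additive loss is $(k\log m+\log(1/\beta))/\epsilon'$, compared with the usual $O(k\log(m/\beta)/\epsilon')$ stated in [2, Theorem 4.5].

The privacy parameter $2(k+1)\epsilon'$ is the best one that is independent of $m$ and $n$. To see this, take binary attributes, a set $T$ of $k$ of them, and $b\in T$. Let the first $n-1$ records have label 0 and all attributes 0, and let the last record have label 1. In $X$, the only nonzero attribute of the last record is $b$. In $X'$, its nonzero attributes are exactly those outside $T$. Put $\lambda=e^{2\epsilon'(n-1)/n}$, and consider any run with $S_k=T$. On $X$, the numerator in (2) is $\lambda$ and each $Z_i\le m+\lambda$. On $X'$, the numerator is 1 and each $Z_i\ge(m-k)\lambda$. The probabilities of the output $T$ therefore have ratio at least
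$$\lambda^{k+1}\left(\frac{m-k}{m+\lambda}\right)^k,$$
which tends to $e^{2(k+1)\epsilon'}$ as $m,n\to\infty$.

## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: TCC (2006)
2. Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Sealfon, A.: Individualized privacy accounting via subsampling with applications in combinatorial optimization. In: ICML. PMLR, vol. 235 (2024), arXiv:2405.18534
3. Gupta, A., Ligett, K., McSherry, F., Roth, A., Talwar, K.: Differentially private combinatorial optimization. In: SODA. pp. 1106–1125 (2010), arXiv:0903.4510
4. Hou, T., Wang, Y., Wang, Y., Chen, C., Zhao, M., Dang, F.: Multi-objective submodular maximization with differential privacy. arXiv:2606.05596 (2026)
5. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: FOCS. pp. 94–103 (2007)
6. Mitrovic, M., Bun, M., Krause, A., Karbasi, A.: Differentially private submodular maximization: Data summarization in disguise. In: ICML. PMLR, vol. 70, pp. 2478–2487 (2017)
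7. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions—I. Mathematical Programming 14, 265–294 (1978)
8. Sakaue, S.: Differentiable greedy submodular maximization: Guarantees, gradient estimators, and applications. arXiv:2005.02578 (2020)
9. Tschiatschek, S., Sahin, A., Krause, A.: Differentiable submodular maximization. In: IJCAI (2018), arXiv:1803.01785
10. Vinterbo, S.A.: Differentially private projected histograms: Construction and use for prediction. In: ECML PKDD 2012, Part II. LNCS, vol. 7524, pp. 19–34 (2012)

## A Proofs

**Proof of Proposition 1.** Fix a run, and let $r_i=\mathrm{OPT}-F(S_i)$ and $\rho=1-1/k$, with $\rho^0=1$. At least $nr_{i-1}$ pairs of $C(S^*)$ lie outside $C(S_{i-1})$, and each of them lies in $C(\{a\})$ for some $a\in S^*-S_{i-1}$. Hence
$$r_{i-1}\le\sum_{a\in S^*-S_{i-1}}g(a\mid S_{i-1})\le k\max_{a\in A-S_{i-1}}g(a\mid S_{i-1}).\tag{4}$$
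So one of the terms of $Z_i$ is at least $e^{\epsilon' r_{i-1}/k}$. The numerator of $p_i$ is $e^{\epsilon'(r_{i-1}-r_i)}$, and therefore
$$p_i\le e^{\epsilon'(\rho r_{i-1}-r_i)}.\tag{5}$$
Since $0<p_i\le1$ and $0\le\rho^{k-i}\le1$, we get
$$P(s)\le\prod_{i=1}^k p_i^{\,\rho^{k-i}}\le\prod_{i=1}^k e^{\epsilon'(\rho^{k-i+1}r_{i-1}-\rho^{k-i}r_i)}=e^{\epsilon'(\rho^kr_0-r_k)}.\tag{6}$$
The claim follows from $\rho^k\le1/e$, $r_0=\mathrm{OPT}\ge0$, and $r_k=\mathrm{OPT}-F(S_k)$. □

**Proof of Theorem 1.** Replacing one record affects only the $2(n-1)$ pairs $(j,l)$, $j\ne l$, that contain its index. By (1), every quality and every gain changes by at most 2. Thus, for a fixed run, the numerator and each of the $k$ sums $Z_i$ in (2) change by a factor between $e^{-2\epsilon'}$ and $e^{2\epsilon'}$. It follows that $P(s)$ changes by a factor of at most $e^{2(k+1)\epsilon'}$. Summing over the runs whose output lies in $\mathbf S$ proves the privacy claim.

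By Proposition 1, a run whose output violates (3) has probability at most $m^{-k}e^{-t}$. There are at most $m^k$ runs, so (3) fails with probability at most $e^{-t}$. □

**Proof of Corollary 1.** Proposition 1 can be written as
$$F(S_k)\ge(1-1/e)\mathrm{OPT}-\frac1{\epsilon'}\log\frac1{P(s)}.$$
Take expectations over the run $s$. The expectation of $1/P(s)$ is the number of runs, so concavity of the logarithm gives $E[\log(1/P(s))]\le k\log m$. The remaining claims follow by substituting the two values of $\epsilon'$ here and in Theorem 1. □
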